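\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\GMax}{\mathrm{GMax}}
\newcommand{\Plit}{P^{\mathrm{lit}}}
\newcommand{\F}{\mathcal{L}'}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}

\title{The price of keeping belief merging inside a propositional fragment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Refinement forces the result of belief merging into a fragment of propositional logic, but it may admit models that are not closest to the agents' beliefs. We ask how far away these models can be, in terms of the optimal sum $t$ of Hamming distances. For every characterizable fragment we determine the worst case of the closure-based refinement, and the best guarantee of any operator that is neutral, i.e., commutes with renaming atoms. In the Horn, Krom and affine fragments no neutral operator obeys any bound in $t$. In the fragments based on negative clauses of width $k$, the best bound is exactly $kt$. Without neutrality nothing need be lost: a single way of breaking the ties of the Hamming-sum operator satisfies all nine IC postulates and stays inside every characterizable fragment. It meets every requirement on refinements except invariance. Finally, we determine the fragments in which neutrality is compatible with the nine postulates. Horn is among them and Krom is not.
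\end{abstract}

\section{Introduction}

A merging operator combines the beliefs of several agents under an integrity constraint. Distance-based operators do so by selecting the models of the constraint that are closest to the agents \cite{KP02,KLM04}. Even if all inputs belong to a fragment such as Horn or Krom, the selected set need not be expressible in it. Creignou, Papini, R\"ummele and Woltran \cite{CPRW}, extending work on revision \cite{CPPW}, repair this by \emph{refinement}: an inexpressible result is replaced by its closure in the fragment, or by an expressible part of that closure. They evaluate refinements by the IC postulates, and show that no refinement of the usual operators satisfies (IC6) or (IC8) in Horn or Krom.

The postulates do not tell whether a refined result is still close to the agents. Suppose that agent $i$ believes $x_i$, for $1\le i\le n$, and that the constraint is $\neg x_1\vee\dots\vee\neg x_n$. Each closest model contradicts one agent. The Horn closure of these models contains an interpretation that contradicts all $n$ agents. One can avoid it by picking a single closest model, but then the names of the atoms decide who is overruled.

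This leads to our question. \emph{If the closest models are at distance $t$ from the agents, what distance must be accepted in order to stay in the fragment?} We call this distance the price. We study how it depends on the fragment, on the postulates, and on neutrality, the requirement that the names of atoms play no role.

To our knowledge the price has not been considered before. Haret, R\"ummele and Woltran \cite{HRW} give a Horn operator that satisfies all the postulates, using a specially designed distance in place of the Hamming distance. Haret, Mailly and Woltran \cite{HMW} ask which bases arise by merging bases from a fragment, and show that Hamming-sum merging preserves conjunctions of literals. Neutrality is a weak form of language independence \cite{MS14}, and its conflict with tie-breaking is familiar from voting theory \cite{Moulin}.

Our contributions cover all characterizable fragments in the sense of \cite{CPRW}. Prices refer to the sum of Hamming distances.
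\begin{itemize}
\item We determine the price of the closure-based refinement. It is infinite in every proper fragment for $t\ge2$. If the bases are sets of literals, it is exactly $2t-1$ in Krom. For such bases in the fragments of width $k\ge2$, it equals the maximum order of a $\tau$-critical $k$-uniform hypergraph with transversal number $t$, which is known to be $\Theta(t^{k-1})$.
\item We determine the least price of a neutral operator. It is infinite in the Horn, Krom and affine fragments. In the fragments of width $k$ it is $kt$, and a new refinement satisfying (IC0)--(IC4) attains it.
\item We construct one operator that satisfies (IC0)--(IC8), selects only closest models, and preserves all characterizable fragments at once. This strengthens the existence result of \cite{HRW}. It also shows that, for the Hamming distance, the impossibility result of \cite{CPRW} disappears when their invariance condition is dropped.
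\item We classify the fragments that have a neutral operator satisfying (IC0)--(IC8). In only one proper fragment can such an operator also have finite price.
\end{itemize}

\section{Preliminaries}

\paragraph{Propositional Logic.}
Alphabets are finite, but their size is not fixed. An interpretation is identified with its set of true atoms, and $\Mod(\varphi)$ is the set of models of $\varphi$. A base is a finite set of formulas, read conjunctively. A profile $E=\{K_1,\dots,K_n\}$ is a nonempty multiset of consistent bases, and $\sqcup$ is multiset union. A profile is \emph{literal} if each of its bases is a set of literals. An \emph{instance} $(E,\mu)$ consists of a profile and a consistent formula.

\paragraph{Characterizable Fragments.}
Let $\beta$ be a symmetric Boolean function with $\beta(x,\dots,x)=x$, applied to interpretations atom by atom. Write $\Cl(\M)$ for the closure of a set $\M$ of interpretations under $\beta$. A \emph{$\beta$-fragment}, or \emph{characterizable fragment}, is a set of formulas that is closed under conjunction and whose model sets are exactly the closed sets \cite{CPRW}. We use the same $\beta$ over all alphabets and identify fragments with the same closed sets. A fragment is \emph{proper} if some set is not closed.

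Each fragment below consists of the conjunctions of certain \emph{constraints}. Literals and equivalences $x\leftrightarrow y$ are always allowed, together with the following.
\begin{center}
\begin{tabular}{l|l}
fragment & further constraints\\\hline
$\N_k$ $(k\ge1)$ & negative clauses with at most $k$ literals\\
$\I_k$ $(k\ge2)$ & the same, and implications $x\to y$\\
Horn & clauses with at most one positive literal\\
Krom & clauses with at most two literals\\
affine & linear equations modulo $2$\\
$2$-affine & $x\leftrightarrow\neg y$
\end{tabular}
\end{center}
Thus $\N_1$ has only literals and equivalences, and $\I_2$ is the intersection of Horn and Krom. The \emph{dual} of a fragment arises by exchanging true and false. We call $\N_k$, $\I_k$ and their duals the \emph{fragments of width $k$}. They are characterizable: take $\beta$ of arity $2k+2$, equal to $1$ when the number of zero arguments lies in $\{0,2\}$ for $\N_k$, and in $\{0,1,2\}$ for $\I_k$.

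\begin{proposition}\label{p:list}
Every proper characterizable fragment is in the above list or is the dual of a fragment in it.
\end{proposition}
\begin{proof}
We use Post's classification \cite{Post} with the plain bases of \cite{CKZ}. For a function with $\beta(x,\dots,x)=x$, it leaves only the following other choices of further constraints, up to duality: (i) implications alone; (ii) negative clauses of all widths, with or without implications. Symmetry excludes both. Let $\beta$ have arity $m$.

In case (i), $\beta$ is monotone, so it has the form ``at least $j$ arguments are $1$''. It then preserves $\neg x\vee\neg y$ if $2j>m$, and $x\vee y$ otherwise. Neither is expressible by literals and implications.

In case (ii), suppose that $\beta$ is $1$ on a tuple containing a zero. By symmetry, for each $i\le m$ it is $1$ on a tuple whose $i$-th entry is zero. Read that tuple as the values of $x_i$ in $m$ interpretations. These interpretations satisfy $\neg x_1\vee\dots\vee\neg x_m$, but their image under $\beta$ does not. So $\beta$ is the conjunction, and all Horn sets are closed, contrary to (ii).
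\end{proof}

All our statements are invariant under duality, so we omit the duals from now on. We use three simple facts. First, $\Cl(\M)$ consists of the interpretations that satisfy every constraint of the fragment that holds throughout $\M$. Second, every $\rho\in\Cl(\{\omega,\nu\})$ agrees with $\omega$ and $\nu$ wherever these agree, so the Hamming distance $d_H$ satisfies
\begin{equation}\label{e:between}
d_H(\omega,\rho)+d_H(\rho,\nu)=d_H(\omega,\nu).
\end{equation}
Third, a set $\{\omega,\nu\}$ with $\omega\subseteq\nu$ is definable by literals and equivalences, so it is always closed.

\paragraph{Merging Operators and Refinements.}
An \emph{IC operator} satisfies the following postulates \cite{KP02}.
\begin{center}
\begin{tabular}{lp{0.8\textwidth}}
(IC0)& $\Delta_\mu(E)\models\mu$.\\
(IC1)& $\Delta_\mu(E)$ is consistent whenever $\mu$ is.\\
(IC2)& $\Delta_\mu(E)\equiv\bigwedge E\wedge\mu$ whenever the right side is consistent.\\
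(IC3)& Equivalent inputs give equivalent results.\\
(IC4)& For $K_1,K_2\models\mu$, the base $\Delta_\mu(\{K_1,K_2\})$ is consistent with both $K_1$ and $K_2$ or with neither.\\
(IC5)& $\Delta_\mu(E_1)\wedge\Delta_\mu(E_2)\models\Delta_\mu(E_1\sqcup E_2)$.\\
(IC6)& The converse of (IC5) holds if its left side is consistent.\\
(IC7)& $\Delta_{\mu_1}(E)\wedge\mu_2\models\Delta_{\mu_1\wedge\mu_2}(E)$.\\
(IC8)& The converse of (IC7) holds if its left side is consistent.
\end{tabular}
\end{center}
An \emph{operator for} a fragment $\F$ is defined over every alphabet and has its inputs and outputs in $\F$. We always require it to satisfy (IC0), (IC1) and (IC3).

Put $d_H(\omega,K)=\min_{\nu\models K}d_H(\omega,\nu)$. The \emph{cost} of $\omega$ is $c(\omega,E)=\sum_{K\in E}d_H(\omega,K)$, and $\opt(E,\mu)$ is the least cost of a model of $\mu$. The operator $\Delta^{d_H,\Sigma}$ selects the set of models of $\mu$ with this cost. We denote this set by $\M$ when the instance is clear. The operator $\Delta^{d_H,\GMax}$ instead sorts the distances $d_H(\omega,K)$ decreasingly and minimizes the resulting vector lexicographically.

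We use the semantic description of refinements \cite[Prop.~2]{CPRW}. An operator $\Delta^\star$ for $\F$ is a \emph{refinement} of $\Delta^{d_H,\Sigma}$ if $\M^\star=\Mod(\Delta^\star_\mu(E))$ satisfies:
\begin{itemize}
\item consistency: $\M^\star$ is nonempty exactly when $\M$ is;
\item equivalence: $\M^\star$ depends only on $\M$ and the multiset of model sets of the bases;
\item containment: $\M^\star\subseteq\Cl(\M)$;
\item invariance: $\M^\star=\M$ if $\M$ is closed.
\end{itemize}
The \emph{closure-based refinement} takes $\M^\star=\Cl(\M)$. All refinements of $\Delta^{d_H,\Sigma}$ satisfy (IC0)--(IC3), and the closure-based one also satisfies (IC4) \cite[Props.~3 and~8]{CPRW}.

\paragraph{Hypergraphs.}
A transversal of a hypergraph $H$ is a set that meets every edge, and $\tau(H)$ is the least size of a transversal. A hypergraph without isolated vertices is \emph{$\tau$-critical} if deleting any edge lowers $\tau$. Let $v(k,t)$ be the maximum number of vertices of a $\tau$-critical $k$-uniform hypergraph with $\tau=t$, and let $v(k,0)=0$. Erd\H{o}s and Gallai \cite{EG} proved $v(2,t)=2t$. Gy\'arf\'as, Lehel and Tuza \cite{GLT} proved, for $t\ge1$,
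\[
\binom{t+k-2}{k-1}+t+k-2\ \le\ v(k,t)\ \le\ t^{k-1}+t\binom{t+k-2}{k-2}.
\]
K\'ezdy and Lehel showed $v(3,t)=\binom{t+2}{2}+O(t^{5/3})$; see \cite{KL}. The following reformulation is essentially in \cite{GLT}.

\begin{proposition}\label{p:union}
If the edges of $H$ are nonempty and have at most $k$ vertices, and $\tau(H)\le t$, then the minimum transversals of $H$ together cover at most $v(k,t)$ vertices.
\end{proposition}
\begin{proof}
Add $t-\tau(H)$ disjoint edges of size $k$ on new vertices. Replace each edge $e$ with $|e|<k$ by $t+1$ edges $e\cup F_j$ of size $k$, where the $F_j$ are disjoint sets of new vertices. A set of size at most $t$ meets all these edges exactly when it meets $e$. The resulting hypergraph $H'$ therefore has $\tau(H')=t$, and every minimum transversal of $H$ extends to one of $H'$. Delete edges, and then isolated vertices, to obtain a $\tau$-critical $H''$ with $\tau(H'')=t$. A minimum transversal of $H'$ needs all its $t$ vertices to meet the edges of $H''$, so it lies inside $H''$.
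\end{proof}

\section{The Price of Refined Operators}

A merged base entails only what holds in all of its models. We therefore judge it by its worst model.

\begin{definition}
The \emph{price} of an operator $\Delta^\star$ for $\F$ is the function
\[
P(t)=\sup\{c(\omega,E): \omega\models\Delta^\star_\mu(E),\ \opt(E,\mu)\le t\}\qquad(t=1,2,\dots),
\]
where $(E,\mu)$ ranges over the instances in $\F$ over all alphabets. Restricting to literal profiles gives $\Plit(t)$. The price is \emph{finite} if $P(t)<\infty$ for all $t$.
\end{definition}

\begin{definition}
An operator $\Delta^\star$ is \emph{neutral} if $\Delta^\star_{\pi\mu}(\pi E)\equiv\pi\Delta^\star_\mu(E)$ for every permutation $\pi$ of the alphabet.
\end{definition}

Merging $t$ copies of $\{x\}$ under $\neg x$ shows that $P(t)\ge\Plit(t)\ge t$. So price $t$ means no loss. The closure-based refinement is neutral, and by containment it has the largest price of all refinements. Table~\ref{t:price} collects the results of this section. Its last two columns are minima over all neutral operators, and each is attained by a refinement satisfying (IC0)--(IC4).

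\begin{table}[ht]
\centering
\begin{tabular}{l|cc|cc}
&\multicolumn{2}{c|}{closure-based}&\multicolumn{2}{c}{best neutral}\\
&$\Plit(t)$&$P(t)$&$\Plit(t)$&$P(t)$\\\hline
$\N_1$&$t$&$\infty$&$t$&$t$\\
$\N_k,\ \I_k$ $(k\ge2)$&$v(k,t)$&$\infty$&$kt$&$kt$\\
$2$-affine&$t$&$\infty$&$t$&$\infty$\\
Krom&$2t-1$&$\infty$&$2t-1$&$\infty$\\
Horn, affine&$\infty$&$\infty$&$\infty$&$\infty$
\end{tabular}
\caption{Exact prices in the proper characterizable fragments. Finite entries hold for all $t\ge1$, and infinite entries for all $t\ge2$.}\label{t:price}
\end{table}

We begin with lower bounds. They rest on the fact that a symmetric closed set contains a symmetric model.

\begin{proposition}\label{p:fix}
Let $\Delta^\star$ be a neutral operator for a characterizable fragment $\F$. Let $G$ be a group of permutations of the alphabet that fix the instance $(E,\mu)$ up to equivalence.
\begin{enumerate}
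\item If $\F$ is contained in Horn and $\omega\models\Delta^\star_\mu(E)$, then $\bigcap_{\pi\in G}\pi\omega\models\Delta^\star_\mu(E)$.
\item If $\F$ is Krom, affine or $2$-affine and $|G|$ is odd, then $\Delta^\star_\mu(E)$ has a model fixed by $G$.
\end{enumerate}
\end{proposition}
\begin{proof}
By neutrality and (IC3), the models of the result form a $G$-invariant set, which is nonempty by (IC1). Intersections preserve Horn clauses, which gives the first claim. The atomwise majority of an odd number of interpretations preserves Krom clauses, and their sum modulo $2$ preserves linear equations. Applying the appropriate operation to $(\pi\omega)_{\pi\in G}$, for any model $\omega$ of the result, gives the second claim.
\end{proof}

\begin{proposition}\label{p:lower}
Every neutral operator for $\F$ satisfies:
\begin{enumerate}
\item $\Plit(t)\ge kt$ if $\F$ has width $k$;
\item $\Plit(1)=\infty$ if $\F$ is Horn or affine;
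\item $\Plit(t)\ge2t-1$ if $\F$ is Krom;
\item $P(2)=\infty$ if $\F$ is Krom or $2$-affine.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Split $kt$ atoms into $t$ blocks of size $k$. Let $E$ contain $\{x\}$ for each atom $x$, and let $\mu$ say that every block has a false atom. The optimum is $t$. Let $G$ consist of the permutations that preserve each block. By Proposition~\ref{p:fix}, $\emptyset$ is a model of the result. Its cost is $kt$.

(2) For Horn, use the same instance with $t=1$ and arbitrary $k$. For the affine fragment, take $n$ odd, the bases $\{\neg x_i\}$ for $i\in\mathbb Z_n$, and the constraint $\bigoplus_i x_i=1$. The optimum is $1$. The only model of $\mu$ fixed by the rotations makes all atoms true, and it costs $n$.

(3) The case $t=1$ is trivial. Otherwise let $n=2t-1$, and take the bases $\{\neg x_i\}$ for $i\in\mathbb Z_n$ and $\mu=\bigwedge_i(x_i\vee x_{i+1})$. The optimum is the vertex cover number $t$ of the cycle. Again the only model fixed by the rotations costs $n$.

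(4) Take $n\ge3$ odd and atoms $x_i$ for $i\in\mathbb Z_{2n}$. Let $E$ consist of the bases $\{x_i\leftrightarrow x_{i+1}\}$, and let $\mu=\bigwedge_i(x_i\leftrightarrow\neg x_{i+n})$. The model $\{x_1,\dots,x_n\}$ costs $2$. Rotation by two steps has odd order $n$, so the result has a model that is constant on the even indices and on the odd indices. Since $n$ is odd, $\mu$ forces the two values to differ. This model costs $2n$.
\end{proof}

For literal profiles the closure matches the lower bound in Krom. In width $k\ge3$ its price is no longer linear in $t$.

\begin{proposition}\label{p:cllit}
The closure-based refinement has $\Plit(t)=t$ in $\N_1$ and the $2$-affine fragment, $\Plit(t)=2t-1$ in Krom, and $\Plit(t)=v(k,t)$ in $\N_k$ and $\I_k$ for $k\ge2$.
\end{proposition}
\begin{proof}
In $\N_1$ and the $2$-affine fragment, the binary constraints of $\mu$ split the atoms into connected components. Each component has one or two admissible assignments, and the cost is a sum over the components. Hence $\M$ is defined by adding literals to $\mu$, and it is closed.

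For the other fragments we form a hypergraph $H$. Its vertices are the pairs $(i,\ell)$ with $\ell\in K_i$. Its edges are the minimal sets of vertices whose literals are jointly inconsistent with $\mu$. Let $T(\omega)$ be the set of vertices whose literal is false in $\omega$, so that $c(\omega,E)=|T(\omega)|$. A set $S$ is a transversal exactly when the literals of the vertices outside $S$ are consistent with $\mu$, that is, when $T(\omega)\subseteq S$ for some $\omega\models\mu$. Thus $\tau(H)=\opt(E,\mu)\le t$, and $T(\nu)$ is a minimum transversal for every $\nu\in\M$.

\emph{Width $k\ge2$.} We claim that edges have at most $k$ vertices. Let $\Lambda$ be a set of literals inconsistent with $\mu$, and read equivalences as pairs of implications. Make true exactly the atoms that are reachable along implications from the positive literals of $\Lambda$ and the positive unit clauses of $\mu$. This interpretation must violate a negative clause of $\mu$ or a negative literal of $\Lambda$. Each true atom can be traced to a single starting point. So at most $k$ members of $\Lambda$ suffice for the inconsistency in the first case, and at most two in the second. This proves the claim.

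A literal that holds throughout $\M$ holds throughout $\Cl(\M)$. Hence $T(\omega)\subseteq\bigcup_{\nu\in\M}T(\nu)$ for $\omega\in\Cl(\M)$, and Proposition~\ref{p:union} gives $c(\omega,E)\le v(k,t)$.

Conversely, take a $\tau$-critical $k$-uniform hypergraph with $\tau=t$ and $v(k,t)$ vertices, and use its vertices as atoms. Let $E$ contain $\{x\}$ for each vertex, and let $\mu$ contain $\bigvee_{x\in e}\neg x$ for each edge $e$. The optimal models are the complements of the minimum transversals. Every vertex $x$ lies in a minimum transversal: delete an edge through $x$, cover the others with $t-1$ vertices, and add $x$. So $\emptyset=\bigcap\M$ belongs to $\Cl(\M)$, and it costs $v(k,t)$.

\emph{Krom.} Suppose that an edge $e$ has three distinct vertices $u_1,u_2,u_3$. By minimality, each $e\setminus\{u_j\}$ is satisfied by a model of $\mu$. The majority of these three models satisfies $\mu$ and all of $e$, which is impossible. So edges have at most two vertices.

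Let $\omega\in\Cl(\M)$ have positive cost, and fix $u\in T(\omega)$. Delete the edges through $u$ to obtain $H_u$, and note that $\tau(H_u)\ge\tau(H)-1$. For any other $u'\in T(\omega)$, the disjunction of the literals of $u$ and $u'$ fails in $\omega$. It is a Krom clause, so it fails in some $\nu\in\M$. Then $T(\nu)\setminus\{u\}$ contains $u'$ and is a transversal of $H_u$ of size $\tau(H)-1$, hence a minimum one. Proposition~\ref{p:union} gives $|T(\omega)|\le1+v(2,t-1)=2t-1$. The matching lower bound is in Proposition~\ref{p:lower}.
\end{proof}

These guarantees are lost once agents may believe equivalences.

\begin{proposition}\label{p:clgen}
The closure-based refinement has $P(2)=\infty$ in every proper characterizable fragment.
\end{proposition}
\begin{proof}
By Propositions~\ref{p:list} and~\ref{p:lower}, only the fragments of width $k$ remain. Take the bases $\{x_i\leftrightarrow x_{i+1}\}$ for $0\le i\le n$. The interpretation $\omega=\{x_i:i\text{ even}\}$ costs $n+1$. We choose $\mu$ so that $\opt(E,\mu)\le2$ and $\omega\in\Cl(\M)$.

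For $\N_1$, let $n$ be even and $\mu=x_0\wedge\neg x_{n+1}$. The optimal models are $\{x_0,\dots,x_j\}$ for $0\le j\le n$, at cost $1$. The only nontrivial constraints that they all satisfy are $x_0$ and $\neg x_{n+1}$. So $\omega\in\Cl(\M)$.

For $k\ge2$, let $n\ge3$ be odd and $\mu=x_0\wedge x_{n+1}\wedge(\neg x_1\vee\neg x_n)$. The optimum is $2$. It is attained when the false atoms form a nonempty initial or final segment of $x_1,\dots,x_n$. Since $\omega$ is contained in the optimal model that falsifies only $x_1$, it satisfies every negative clause that holds throughout $\M$. For $1\le j\le n$ and $i\ne j$, one of these segments contains $x_j$ but not $x_i$. So a positive literal $x_j$, or an implication $x_i\to x_j$ with $i\ne j$, holds throughout $\M$ only if $j\in\{0,n+1\}$. It then holds in $\omega$. Equivalences are pairs of implications, so $\omega\in\Cl(\M)$.
\end{proof}

\begin{remark}
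In all the instances used for lower bounds, $d_H(\omega,K)\in\{0,1\}$, so the cost is the number of contradicted agents. On such instances all the distance-based operators of \cite{CPRW}, with any counting distance and either $\Sigma$ or $\GMax$, select the same models. Measured in contradicted agents, the lower bounds thus apply to each of them.
\end{remark}

In the fragments of width $k$ one can do much better than the closure, by letting the optimal solutions vote with a quota. The rounding step is adapted from approximation algorithms for implicative hitting set constraints \cite{KSTW,DKM}. We apply it to the average of all optimal solutions, which yields both containment and neutrality.

Let $W$ be a nonempty finite set of tuples of interpretations, all with the same index set. Let $f_i(x)$ be the proportion of tuples whose $i$-th entry makes $x$ false. For $0\le\theta<1/k$ put
\[
\omega_i^\theta=\{x:f_i(x)\le\theta\}.
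\]

\begin{definition}\label{d:quota}
Let $\F$ be $\N_k$ or $\I_k$, let $E=\{K_1,\dots,K_n\}$, and let $s=\opt(E,\mu)$. The \emph{quota-based} operator uses the first of the following cases that applies.
\begin{enumerate}
\item If $\M$ is closed, return $\M$.
\item If $n=2$ and there are pairs $(\omega_1,\omega_2)$ with $\omega_i\in\M\cap\Mod(K_i)$ and $d_H(\omega_1,\omega_2)=s$, let $W$ be the set of these pairs. Take the least $\theta$ that minimizes $h(\theta)=d_H(\omega_1^\theta,\omega_2^\theta)$, and return $\Cl(\{\omega_1^\theta,\omega_2^\theta\})$.
\item Otherwise let $W$ be the set of all $(\omega_0,\dots,\omega_n)$ with $\omega_0\in\M$, $\omega_i\models K_i$ for $i\ge1$, and $\sum_i d_H(\omega_0,\omega_i)=s$. Take the least $\theta$ that minimizes $h(\theta)=\sum_i d_H(\omega_0^\theta,\omega_i^\theta)$, and return $\{\omega_0^\theta\}$.
\end{enumerate}
\end{definition}

The least minimizer exists because $h$ is a right-continuous step function with finitely many steps.

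\begin{proposition}\label{p:quota}
In each fragment of width $k\ge1$, the quota-based operator is a neutral refinement of $\Delta^{d_H,\Sigma}$. It satisfies (IC0)--(IC4) and has $P(t)=kt$.
\end{proposition}
\begin{proof}
We first show that a constraint satisfied by all $i$-th entries of $W$ is satisfied by $\omega_i^\theta$. For a positive literal $x$ we have $f_i(x)=0$. For an implication $x\to y$ we have $f_i(y)\le f_i(x)$, and equivalences follow. A negative clause with at most $k$ literals has an atom $x$ with $f_i(x)\ge1/k>\theta$.

Consequently $\omega_i^\theta\models K_i$ for $i\ge1$, and the result is a nonempty closed subset of $\Cl(\M)$. The construction uses only $\M$ and the model sets of the bases, since these determine $s$. It does not depend on the order of the bases, and it commutes with renaming atoms. So the operator is a neutral refinement, and it satisfies (IC0)--(IC3).

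For (IC4), let $K_1,K_2\models\mu$. In case 1 the postulate is inherited from $\Delta^{d_H,\Sigma}$. Otherwise take a closest pair of models $\omega_1\models K_1$ and $\omega_2\models K_2$. By the triangle inequality every interpretation costs at least $d_H(\omega_1,\omega_2)$, and both $\omega_1$ and $\omega_2$ have this cost. So case 2 applies, and the result is consistent with both bases.

For the price, observe that $\omega_i^\theta$ and $\omega_j^\theta$ differ on $x$ only if $\theta$ lies between $f_i(x)$ and $f_j(x)$. Therefore
\[
\int_0^{1/k}d_H(\omega_i^\theta,\omega_j^\theta)\,d\theta\ \le\ \sum_x|f_i(x)-f_j(x)|\ \le\ \frac1{|W|}\sum_{W}d_H(\omega_i,\omega_j).
\]
In cases 2 and 3 this gives $\int_0^{1/k}h\le s$, so the chosen $\theta$ has $h(\theta)\le ks$. Every returned model costs at most $h(\theta)$. This is immediate in case 3 and follows from \eqref{e:between} in case 2. Hence $P(t)\le kt$, and Proposition~\ref{p:lower} gives equality.
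\end{proof}

\section{IC Postulates}

We now add the full set of postulates. Operators are no longer required to be refinements, since in Horn and Krom this would already exclude (IC6) and (IC8) \cite[Prop.~13]{CPRW}. Table~\ref{t:ic} shows which combinations of requirements can be met.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c|c}
&$\N_1$&width $k\ge2$&Horn&Krom, affine, $2$-affine\\\hline
IC, finite price&$+$&$+$&$+$&$+$\\
neutral, IC&$+$&$+$&$+$&$-$\\
neutral, finite price&$+$&$+$&$-$&$-$\\
all three&$+$&$-$&$-$&$-$
\end{tabular}
\caption{Existence of operators. ``IC'' stands for (IC0)--(IC8). The positive entries of the first and last rows are achieved with $P(t)=t$.}\label{t:ic}
\end{table}

Our constructions use distances $D$ with values in a totally ordered abelian group. We require that $D$ is symmetric, that $D(\omega,\omega)=0$, and that $D(\omega,\nu)>0$ for $\omega\ne\nu$. Let $\Delta^D$ select the models of $\mu$ that minimize
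\[
D(\omega,E)=\sum_{K\in E}\ \min_{\nu\models K}D(\omega,\nu).
\]
The usual argument for real values \cite{KP02,KLM04} shows that $\Delta^D$ is an IC operator. Indeed, (IC0), (IC1), (IC3), (IC7) and (IC8) hold because we minimize a function that depends only on the model sets of the bases. This function vanishes exactly on the models of $\bigwedge E$, which gives (IC2). It is additive in $E$, and if two functions have a common minimizer, then their sum is minimized exactly at their common minimizers. This gives (IC5) and (IC6). Finally, by symmetry of $D$, the function $D(\cdot,\{K_1,K_2\})$ has the same minimum on $\Mod(K_1)$ as on $\Mod(K_2)$, which gives (IC4).

Breaking all ties by a fixed linear order would keep the result in the fragment, but it violates (IC2) and (IC4). The next construction breaks almost all ties and keeps those that the postulates need.

\begin{proposition}\label{p:univ}
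For $f\in\{\Sigma,\GMax\}$ there is an IC operator $\Delta^\circ$ on full propositional logic such that:
\begin{enumerate}
\item $\Delta^\circ_\mu(E)\models\Delta^{d_H,f}_\mu(E)$ for all $E$ and $\mu$;
\item for every characterizable fragment $\F$, if $E$ and $\mu$ are in $\F$, then $\Delta^\circ_\mu(E)$ is expressible in $\F$.
\end{enumerate}
In each such fragment, $\Delta^\circ$ satisfies consistency, equivalence and containment with respect to $\Delta^{d_H,f}$. For $f=\Sigma$ its price is $P(t)=t$.
\end{proposition}
\begin{proof}
For $f=\Sigma$ let $g(j)=j$. For $f=\GMax$ let $g(0)=0$ and $g(j)=X^j$ for $j\ge1$, in the group $\mathbb Z[X]$ ordered by the sign of the leading coefficient. In both cases $g$ is increasing, $g(a)+g(b)\le g(a+b)$, and $\Delta^{d_H,f}$ minimizes $\sum_{K\in E}g(d_H(\omega,K))$.

For each unordered pair of distinct interpretations choose a real number
\[
\delta(\omega,\nu)\in\big[\,d_H(\omega,\nu)^2,\ d_H(\omega,\nu)^2+\tfrac12\,\big],
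\]
so that these numbers are linearly independent over $\mathbb Q$. They can be chosen one at a time, because an interval is uncountable. Put $\delta(\omega,\omega)=0$. Let $D=(g\circ d_H,\delta)$, ordered lexicographically, and let $\Delta^\circ=\Delta^D$.

This is an IC operator. It minimizes the second coordinate of $D(\cdot,E)$ over the models of $\Delta^{d_H,f}_\mu(E)$. That gives (1), the three refinement properties and the price.

It remains to prove (2). If $\bigwedge E\wedge\mu$ is consistent, it is the result and lies in $\F$. So assume that it is inconsistent. Singletons are closed, so suppose that two distinct models $\omega$ and $\nu$ are selected. Let $\omega_i$ and $\nu_i$ be the models of $K_i$ that are $D$-closest to $\omega$ and to $\nu$. Then
\[
\sum_i\delta(\omega,\omega_i)=\sum_i\delta(\nu,\nu_i)>0.
\]
By linear independence, the same pairs of distinct interpretations occur on both sides, with the same multiplicities. Every pair on the left contains $\omega$, and every pair on the right contains $\nu$. So the only pair that occurs is $\{\omega,\nu\}$, with some multiplicity $m\ge1$. In particular $\omega$ determines $\nu$, and no third model is selected. Moreover, exactly $m$ bases are satisfied by $\nu$ but not by $\omega$, exactly $m$ by $\omega$ but not by $\nu$, and all others by both. We have $D(\omega,E)=m\,D(\omega,\nu)$.

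Suppose that $\rho\in\Cl(\{\omega,\nu\})$ differs from $\omega$ and $\nu$. Since the inputs lie in $\F$, $\rho$ satisfies $\mu$ and every base satisfied by both $\omega$ and $\nu$. Hence
\[
D(\rho,E)\le m\,\big(D(\rho,\omega)+D(\rho,\nu)\big).
\]
Let $a=d_H(\rho,\omega)\ge1$ and $b=d_H(\rho,\nu)\ge1$. By \eqref{e:between}, $a+b=d_H(\omega,\nu)$. Now $g(a)+g(b)\le g(a+b)$ and
\[
\delta(\rho,\omega)+\delta(\rho,\nu)\le a^2+b^2+1<(a+b)^2\le\delta(\omega,\nu).
\]
Thus $D(\rho,E)<D(\omega,E)$, a contradiction. So $\{\omega,\nu\}$ is closed.
\end{proof}

\begin{remark}
For a counting distance $d=g\circ d_H$ and the sum, the same proof gives an IC operator with properties (1) and (2) whenever $g(a)+g(b)\le g(a+b)$ for all $a,b$. This condition is also necessary. If it fails, take disjoint sets $A$ and $B$ of sizes $a$ and $b$, two bases whose only models are $A$ and $B$, and $\Mod(\mu)=\{\emptyset,A,B\}$. The closest models are $A$ and $B$. A Horn result can keep only one of them, which violates (IC4).
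\end{remark}

By Proposition~\ref{p:lower}, the operator $\Delta^\circ$ for the sum cannot be made neutral. Inside Horn, neutrality is nevertheless compatible with all the postulates. Like the construction of \cite{HRW}, the next one uses a distance that favors intersections.

\begin{proposition}\label{p:neutral}
Every characterizable fragment contained in Horn has a neutral IC operator. The fragment $\N_1$ has one with $P(t)=t$.
\end{proposition}
\begin{proof}
Choose reals $w_{ij}=w_{ji}\in[4^{i+j},2\cdot4^{i+j})$ such that those with $0\le i\le j$ are linearly independent over $\mathbb Q$. Then $2w_{i'j'}<w_{ij}$ whenever $i'+j'<i+j$. Put $w(\omega,\nu)=w_{|\omega|,|\nu|}$ for $\omega\ne\nu$, and $w(\omega,\omega)=0$. For the first claim let $D=w$. For the second let $D=(d_H,w)$, ordered lexicographically. Both give neutral IC operators, and the second selects only models in $\M$. We must show that their results are closed. As before, assume that $\bigwedge E\wedge\mu$ is inconsistent.

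Suppose that two selected models $\omega$ and $\nu$ are incomparable under inclusion. Let $\omega_i$ and $\nu_i$ be models of $K_i$ that are $D$-closest to them. Put $\rho=\omega\cap\nu$ and $\rho_i=\omega_i\cap\nu_i$, so that $\rho\models\mu$ and $\rho_i\models K_i$. If $\omega_i=\omega$ and $\nu_i=\nu$, then $w(\rho,\rho_i)=0$. If $\omega_i\ne\omega$, then $|\rho|+|\rho_i|<|\omega|+|\omega_i|$ gives $2w(\rho,\rho_i)<w(\omega,\omega_i)$. The case $\nu_i\ne\nu$ is symmetric. Some $\omega_i$ differs from $\omega$, so
\begin{equation}\label{e:w}
\sum_i w(\rho,\rho_i)<\frac12\sum_i\big(w(\omega,\omega_i)+w(\nu,\nu_i)\big)=\sum_i w(\omega,\omega_i).
\end{equation}
For $D=w$ this contradicts the choice of $\omega$.

In $\N_1$ we also have $\omega\cup\nu\models\mu$ and $\omega_i\cup\nu_i\models K_i$. Checking one atom at a time shows that
\[
d_H(\rho,\rho_i)+d_H(\omega\cup\nu,\omega_i\cup\nu_i)\le d_H(\omega,\omega_i)+d_H(\nu,\nu_i).
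\]
For $D=(d_H,w)$, the right sides sum to $2\,\opt(E,\mu)$, and each term on the left sums to at least $\opt(E,\mu)$. Hence $\sum_i d_H(\rho,\rho_i)=\opt(E,\mu)$, and \eqref{e:w} again gives the contradiction $D(\rho,E)<D(\omega,E)$.

In both cases the selected models therefore form a chain, so their sizes are distinct. They all have the same positive value $\sum_i w(\omega,\omega_i)$. By linear independence, a number $w_{pq}$ that occurs in this sum for one selected model occurs for all of them. Each then has size $p$ or $q$. So the chain has at most two members, and it is closed.
\end{proof}

The remaining entries of Table~\ref{t:ic} are negative.

\begin{proposition}\label{p:imp}
No neutral operator for the Krom, affine or $2$-affine fragment satisfies (IC2), (IC6) and (IC7) together. A violation already occurs over six atoms.
\end{proposition}
\begin{proof}
Suppose that $\Delta^\star$ is such an operator. Take atoms $a_i,b_i$ for $i\in\mathbb Z_3$, and let
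\[
\mu=\bigwedge_i(a_i\leftrightarrow\neg b_i),\qquad K_i=\{a_{i+1}\leftrightarrow\neg a_{i+2}\},\qquad E=\{K_0,K_1,K_2\}.
\]
Rotating the indices fixes this instance. By Proposition~\ref{p:fix}, $\Delta^\star_\mu(E)$ has a model $\omega$ in which $a_0,a_1,a_2$ have the same value. Let $\nu$ arise from $\omega$ by exchanging the values of $a_0$ and $b_0$. Adding to $\mu$ the literals on $a_1$ and $a_2$ that hold in $\omega$ gives a formula $\mu'$ with $\Mod(\mu')=\{\omega,\nu\}$. By (IC7), $\omega\models\Delta^\star_{\mu'}(E)$.

The transposition of $a_0$ and $b_0$ fixes $K_0$ and $\mu'$, and it exchanges $\omega$ and $\nu$. By neutrality, $\Mod(\Delta^\star_{\mu'}(\{K_0\}))=\{\omega,\nu\}$. By (IC2), $\Mod(\Delta^\star_{\mu'}(\{K_1,K_2\}))=\{\nu\}$. So (IC6) gives $\Mod(\Delta^\star_{\mu'}(E))\subseteq\{\nu\}$, a contradiction.
\end{proof}

\begin{proposition}\label{p:ic7}
In a fragment of width $k\ge2$, every neutral operator that satisfies (IC7) has $\Plit(1)=\infty$.
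\end{proposition}
\begin{proof}
Let $E=\{\{x_1\},\dots,\{x_n\}\}$ with $n\ge2$. Apply Proposition~\ref{p:fix} to the transposition of $x_1$ and $x_2$. It shows that $\Delta^\star_{\neg x_1\vee\neg x_2}(E)$ has a model in which both atoms are false. By (IC7) and (IC3), this is also a model of $\Delta^\star_{\neg x_1}(E)$. Now apply Proposition~\ref{p:fix} to the permutations of $x_2,\dots,x_n$. It gives $\emptyset\models\Delta^\star_{\neg x_1}(E)$. This model costs $n$, while $\opt(E,\neg x_1)=1$.
\end{proof}

This establishes Table~\ref{t:ic}. Its first row is Proposition~\ref{p:univ}. The second follows from Propositions~\ref{p:neutral} and~\ref{p:imp}, and the third from Propositions~\ref{p:lower} and~\ref{p:quota}. The last row follows from the third together with Propositions~\ref{p:neutral} and~\ref{p:ic7}.

\section{Conclusion}

We have measured what is lost when Hamming-sum merging is kept inside a characterizable fragment. Neither the fragment nor the IC postulates force any loss, since one tie-breaking rule serves all fragments and satisfies all postulates. The loss comes from treating atoms alike. Under neutrality it is a factor of exactly $k$ in the fragments of width $k$, and it is unbounded in all other proper fragments. The closure-based refinement is an optimal neutral choice for literal profiles in Krom, but it has no guarantee for general profiles in any proper fragment.

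Two questions remain. Our exact prices concern the sum, and it would be interesting to obtain the analogue of Table~\ref{t:price} for the distance to the worst-off agent under $\GMax$. Also, we have made no claims about efficiency. In particular, we do not know whether the generic numbers in Proposition~\ref{p:univ} can be replaced by a tie-breaking rule that leaves the complexity of inference unchanged.

\end{document}
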